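# Decomposing n×n×n tensors into 0.433 n² + O(n^{3/2}) terms over an infinite field reduces to linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors whose factor matrices are structured can often be decomposed without iterating. We show that a suitable structure can be imposed on any third-order tensor, at a moderate cost in the number of terms. Over any infinite field, every $n\times n\times n$ tensor is written exactly as a sum of at most $(1-\Omega)n^2+9n^{3/2}$ rank-1 terms, where $\Omega e^{\Omega}=1$ and $1-\Omega=0.4328\ldots$ The algorithm is deterministic, uses polynomially many field operations, and extracts no root. Finite methods based on matrix pencils need about $n^2/2$ terms. We also prove that $1-\Omega$ is the best possible constant for algorithms which, like Gaussian elimination, read and clear $o(n)$ slices at a time, whatever their computing power. Both bounds are given for all third-order formats. The generic rank, about $n^2/3$, is not reached.

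**Key words:** tensor, polyadic decomposition, structure, triangular, Vandermonde, block-Hankel, elimination, maximal rank.

## 1 Motivation

Gaussian elimination writes any matrix as a sum of rank-1 terms, exactly and in finitely many operations. This paper asks how short a decomposition of a third-order tensor can be obtained in the same manner.

Comon, Sørensen and Tsigaridas [1] pointed out how rare such finite algorithms are. They obtained new ones by assuming that some factor matrices are Toeplitz, Hankel, triangular or banded. Banded and Vandermonde factors were studied further in [2] and [3]. Without structure, generic $n\times n\times n$ tensors of rank up to $(2-\varepsilon)n$ can be decomposed by linear algebra [4]. All these methods require a special input.

An arbitrary input needs many more terms. The generic complex rank is $n^2/3+O(n)$ [5]. Buczyński and Michałek [6] have recently shown that the maximal rank is $n^2/3+O(n^{3/2})$ over the reals and over algebraically closed fields. They prove that sums of this length cover a neighbourhood of zero. That argument provides no finite sequence of arithmetic operations, and does not apply to a field such as $\mathbb Q$.

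The constructive bounds are much older. Howell [7] obtained about $3n^2/4$ terms over any field. Atkinson and Stephens [8] obtained $n^2/2+O(n)$ by pairing the slices and diagonalizing each pencil; see [9] for the real case and [10] for pencils over other fields. To our knowledge, no finite algorithm with a constant below $1/2$ has been published. There is an obstacle at this value. If one factor matrix is confined to a family with $o(n^3)$ parameters, as in the pencil method or under a Toeplitz constraint, then $R$ terms can represent a generic tensor only if $2nR+o(n^3)\ge n^3$.

We pass this obstacle by letting each rank-1 term serve twice. Its first two vectors come from a block-Hankel system, which clears a few frontal slices. Its third vector is then completed so as to clear a few rows of all the other frontal slices. The resulting length is $(1-\Omega)n^2+O(n^{3/2})$, for every tensor over every infinite field (Theorem 8). We then show that no procedure working through the tensor by thin borders has a smaller constant (Theorem 11).

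Several tools are classical. The block-Hankel system is that of Ho and Kalman [11], and a close relative is used in [3]. Moving eigenvalues by a rank-1 update is pole assignment [12], which also underlies the pencil bounds of [10]. Perturbing the input by a cheap tensor is in the spirit of [8, 9]. Multiplying polynomials by interpolation is standard [13]. The proofs below are self-contained.

## 2 Notation

Entries belong to a field $\mathbb F$. Indices of rows, columns and slices start at 0, and $\mathbf e_0,\mathbf e_1,\dots$ are the coordinate vectors. A tensor $\boldsymbol T$ of format $I\times J\times K$ is given by its frontal slices $\mathbf T_0,\dots,\mathbf T_{K-1}$, each of size $I\times J$. A decomposition of *length* $R$ is an identity
$$
\mathbf T_k=\sum_{r=1}^{R}C_{kr}\,\mathbf a_r\mathbf b_r^{\mathsf T},\qquad 0\le k<K .
$$
Its factor matrices are $\mathbf A=[\mathbf a_r]$, $\mathbf B=[\mathbf b_r]$ and $\mathbf C$. The operator $\mathrm{vec}$ lists a matrix row by row, so the Khatri-Rao product $\mathbf A\odot\mathbf B$ has columns $\mathrm{vec}\{\mathbf a_r\mathbf b_r^{\mathsf T}\}$.

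To *compute* an object means to obtain it deterministically by arithmetic operations and zero tests in $\mathbb F$, their number being polynomial in the dimensions. When $\mathbb F$ is required to have at least $N$ elements, a list of $N$ distinct elements is assumed to be available.

We also use the usual parameter count. The image of a polynomial map $\mathbb F^a\to\mathbb F^b$ with $a<b$ lies in a hypersurface, and finitely many hypersurfaces do not cover $\mathbb F^b$ when $\mathbb F$ is infinite. In particular, over an infinite field, some tensors have rank at least $IJK/(I+J+K)$.

## 3 Decomposition by elimination

A step of Gaussian elimination reads one row and one column, and subtracts a term that cancels them. The following definition extends this to tensors. A *box* is a product of three sets of indices.

**Definition 1.** A *border elimination of width $h$* is a deterministic procedure that maintains a box, and a residual tensor vanishing outside it. Initially the box is the whole index set and the residual is $\boldsymbol T$. Each step does the following.

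1. It chooses a smaller box, by deleting between 1 and $h$ indices in total from the three modes.
2. It reads the entries of $\boldsymbol T$ on the *border*, which is the old box minus the new one.
3. It subtracts rank-1 terms so that the residual vanishes outside the new box.

All choices may be arbitrary functions of the entries read so far. The procedure stops when the box is empty.

The cost of elimination is governed by the following function.

**Definition 2.** For real numbers $0<K\le I\le J$, let $\theta\in(0,1)$ be the unique solution of
$$
I\theta-J\ln(1-\theta)=K, \tag{1}
$$
and set $\Phi(I,J,K)=IJ\theta$. For other positive triples, $\Phi$ is defined by sorting the arguments. It is 0 when an argument is 0.

**Lemma 3.** *For $0<K\le I\le J$ we have $\theta\le1-\Omega$, with equality if $I=J=K$. Moreover*
$$
\Phi\le\frac{IJK}{I+J}
\qquad\text{and}\qquad
\Phi\le 3(1-\Omega)\,\frac{IJK}{I+J+K}. \tag{2}
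$$
*The function $\Phi$ is continuous on $[0,\infty)^3$.*

*Proof.* Put $L=-\ln(1-\theta)$, so that $L\ge\theta$. By (1), $\theta+L\le K/I\le1$, with equalities for a cube. The quantity $\theta+L$ increases with $\theta$ and equals 1 at $\theta=1-\Omega$. This proves the first claim.

Next, $K\ge(I+J)\theta$. This gives the first bound in (2), and hence continuity where an argument vanishes. Continuity elsewhere is clear.

Since $J\ge I$ and $L\ge\theta$, we also have $K\ge(I+J)(\theta+L)/2$. Therefore
$$
\frac{\Phi\cdot(I+J+K)}{IJK}=\theta+\frac{\theta(I+J)}{K}\le\theta+\frac{2}{1+L/\theta}.
$$
The series $L/\theta=\sum_{j\ge0}\theta^j/(j+1)$ is at least 1, and its derivative is at most $1/(1-\theta)\le2$. So the right-hand side is nondecreasing on $(0,1-\Omega]$. Its value at $1-\Omega$ is $3(1-\Omega)$. ∎

## 4 Non-iterative solution

We first build a single step. Up to Proposition 7, no ordering of the dimensions is assumed, and $p,q$ are positive integers such that
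$$
\gcd(p,q)=1,\qquad q\le I,\qquad pI\le qJ. \tag{3}
$$
We put $R=qJ$ and assume $|\mathbb F|\ge4R^3$. For a matrix with $I$ rows, a prime denotes the submatrix of its first $q$ rows. Given matrices $\mathbf P,\boldsymbol\Gamma,\mathbf Q$ of sizes $I\times R$, $R\times R$ and $R\times J$, define the $R\times R$ determinant
$$
\Delta(\mathbf P,\boldsymbol\Gamma,\mathbf Q)=\det\big[\mathrm{vec}\{\mathbf P'\mathbf Q\},\ \mathrm{vec}\{\mathbf P'\boldsymbol\Gamma\mathbf Q\},\ \dots,\ \mathrm{vec}\{\mathbf P'\boldsymbol\Gamma^{R-1}\mathbf Q\}\big].
$$

Degenerate inputs are handled with one fixed sparse tensor. Let $\delta(m)=1$ if $R$ divides $m$, and $\delta(m)=0$ otherwise. Define $I\times J$ matrices by
$$
\mathbf S_k(i,j)=\delta(k+pi+qj),\qquad 0\le k<p+q .
$$

**Lemma 4.** *The matrices $\mathbf S_k$ have at most $J+2I$ nonzero entries in total.*

*Proof.* Fix $i$. A nonzero entry requires $k\equiv-pi \pmod q$, which leaves at most $p/q+2$ values of $k$. Each of them determines $j$. The total is at most $pI/q+2I\le J+2I$. ∎

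**Lemma 5.** *Given any $I\times J$ matrices $\mathbf T_0,\dots,\mathbf T_{p+q-1}$, one can compute a scalar $t\neq0$ and matrices $\mathbf P,\boldsymbol\Gamma,\mathbf Q$ such that:*

*(i) $\mathbf S_k+t\,\mathbf T_k=\mathbf P\boldsymbol\Gamma^k\mathbf Q$ for $0\le k<p+q$;*

*(ii) the matrix $\mathbf M=[\mathbf e_0,\boldsymbol\Gamma\mathbf e_0,\dots,\boldsymbol\Gamma^{R-1}\mathbf e_0]$ is invertible;*

*(iii) $\Delta(\mathbf P,\boldsymbol\Gamma,\mathbf Q)\ne0$.*

*Proof.* Put $\mathbf U_k=\mathbf S_k+t\,\mathbf T_k$. We define two $R\times R$ matrices $\mathbf H$ and $\mathbf H^+$. Write a column index as $y=l+qj$, with $0\le l<q$ and $0\le j<J$. For a row index $x=k+pi$, with $0\le k<p$ and $0\le i<I$, set
$$
\mathbf H(x,y)=\mathbf U_{k+l}(i,j),\qquad \mathbf H^+(x,y)=\mathbf U_{k+l+1}(i,j).
$$
For the remaining rows $pI\le x<R$, set $\mathbf H(x,y)=\delta(x+y)$ and $\mathbf H^+(x,y)=\delta(x+y+1)$.

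Let row $i$ of $\mathbf P$ be row $pi$ of $\mathbf H$, and let column $j$ of $\mathbf Q$ be $\mathbf e_{qj}$. When $\mathbf H$ is invertible, let $\boldsymbol\Gamma$ solve the linear system
$$
\mathbf H\,\boldsymbol\Gamma=\mathbf H^+ . \tag{4}
$$

We check (i). For $l<q-1$, column $l+qj$ of $\mathbf H^+$ is column $l+1+qj$ of $\mathbf H$. Hence
$$
\boldsymbol\Gamma^l\mathbf e_{qj}=\mathbf e_{l+qj},\qquad 0\le l<q .
$$
For $k<p-1$, row $k+pi$ of $\mathbf H^+$ is row $k+1+pi$ of $\mathbf H$. By (4) and induction, row $i$ of $\mathbf P\boldsymbol\Gamma^k$ is row $k+pi$ of $\mathbf H$ for $k<p$. For $k=p$ it is row $p-1+pi$ of $\mathbf H^+$. Thus
$$
(\mathbf P\boldsymbol\Gamma^{k+l}\mathbf Q)(i,j)=\mathbf U_{k+l}(i,j),\qquad 0\le k\le p,\quad 0\le l<q,
$$
which is (i).

Now take $t=0$. Then $\mathbf H(x,y)=\delta(x+y)$ and $\mathbf H^+(x,y)=\delta(x+y+1)$ for all $x,y$. So $\mathbf H$ is a permutation matrix, $\boldsymbol\Gamma$ is the cyclic shift $\mathbf e_y\mapsto\mathbf e_{y+1\bmod R}$, and $\mathbf M$ is the identity. Moreover $(\mathbf P\boldsymbol\Gamma^k\mathbf Q)(i,j)=\delta(k+pi+qj)$ for all $k\ge0$. Since $p$ and $q$ are coprime, the numbers $pi+qj$ with $i<q$ and $j<J$ represent each class modulo $R$ exactly once. So $\Delta$ is the determinant of a permutation matrix.

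It remains to find a nonzero $t$ with the same three nonvanishing determinants. The entries of $\mathbf G=\mathrm{adj}(\mathbf H)\mathbf H^+$ have degree at most $R$ in $t$, and $\boldsymbol\Gamma=\mathbf G/\det\mathbf H$. The polynomial
$$
\det\mathbf H\cdot\det[\mathbf e_0,\mathbf G\mathbf e_0,\dots,\mathbf G^{R-1}\mathbf e_0]\cdot\Delta(\mathbf P,\mathbf G,\mathbf Q)
$$
has degree at most $2R+R^2(R-1)\le2R^3$, and it does not vanish at 0. Testing $2R^3+1$ nonzero values therefore yields a suitable $t$. ∎

The eigenvalues of $\boldsymbol\Gamma$ need not be distinct, nor lie in $\mathbb F$. The next lemma moves them while keeping property (iii).

**Lemma 6.** *Under (ii) and (iii), one can compute distinct $\lambda_1,\dots,\lambda_R\in\mathbb F$ and a matrix $\widetilde{\boldsymbol\Gamma}$ with these eigenvalues, such that $\boldsymbol\Gamma-\widetilde{\boldsymbol\Gamma}$ has rank at most 1 and $\Delta(\mathbf P,\widetilde{\boldsymbol\Gamma},\mathbf Q)\neq0$.*

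*Proof.* For a monic polynomial $\chi$ of degree $R$, let $\mathbf N_\chi$ be its companion matrix, with the coefficients in the last column. Put $\boldsymbol\Gamma_\chi=\mathbf M\mathbf N_\chi\mathbf M^{-1}$. By (ii), $\boldsymbol\Gamma=\boldsymbol\Gamma_{\chi_0}$, where $\chi_0$ is the characteristic polynomial of $\boldsymbol\Gamma$. So $\boldsymbol\Gamma-\boldsymbol\Gamma_\chi$ always has rank at most 1.

The function $D(\chi)=\Delta(\mathbf P,\boldsymbol\Gamma_\chi,\mathbf Q)$ is a polynomial of degree at most $R^2/2$ in the coefficients of $\chi$, and $D(\chi_0)\ne0$.

We choose the roots one at a time. Suppose that $D(\varphi\psi)\ne0$, where $\varphi=\prod_{r\le s}(z-\lambda_r)$ and $\psi$ is monic of degree $R-s\ge1$. Initially $\varphi=1$ and $\psi=\chi_0$. Consider
$$
\lambda\longmapsto D\big(\varphi\cdot(\psi-\psi(\lambda))\big).
$$
This is a polynomial of degree at most $R^3/2$. It is not zero, because it equals $D(\varphi\psi)$ at any root of $\psi$ in an algebraic closure. Testing at most $2R^3$ elements of $\mathbb F$ gives a value $\lambda_{s+1}\notin\{\lambda_1,\dots,\lambda_s\}$ at which it does not vanish. Replace $\varphi$ and $\psi$ by
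$$
\varphi\cdot(z-\lambda_{s+1})\qquad\text{and}\qquad\frac{\psi(z)-\psi(\lambda_{s+1})}{z-\lambda_{s+1}} .
$$
After $R$ rounds $\psi=1$, and $\widetilde{\boldsymbol\Gamma}=\boldsymbol\Gamma_\varphi$ has the required properties. ∎

**Proposition 7.** *Let $\boldsymbol T$ be any $I\times J\times K$ tensor. Assume (3), put $\kappa=\min(K,p+q)$, and assume $|\mathbb F|\ge\max(4R^3,2\kappa)$. One can compute at most*
$$
qJ+(J+2I)+2\kappa
$$
*rank-1 terms whose sum agrees with $\boldsymbol T$ on the first $\kappa$ slices and on the first $q$ rows of every slice. Only these entries of $\boldsymbol T$ are read.*

*Proof.* If $K<p+q$, append zero slices. Apply Lemmas 5 and 6. The eigenvalues of $\widetilde{\boldsymbol\Gamma}$ are known and distinct. Linear systems therefore give right and left eigenvectors with $\widetilde{\boldsymbol\Gamma}^k=\sum_r\lambda_r^k\,\mathbf v_r\mathbf w_r^{\mathsf T}$ for all $k\ge0$. With $\mathbf a_r=\mathbf P\mathbf v_r$ and $\mathbf b_r=\mathbf Q^{\mathsf T}\mathbf w_r$, we obtain
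$$
t\,\mathbf T_k=\sum_{r=1}^R\lambda_r^k\,\mathbf a_r\mathbf b_r^{\mathsf T}+\mathbf P(\boldsymbol\Gamma^k-\widetilde{\boldsymbol\Gamma}^k)\mathbf Q-\mathbf S_k,\qquad k<\kappa. \tag{5}
$$

By Lemma 4, the last term costs at most $J+2I$ rank-1 tensors. For the middle term, write $\boldsymbol\Gamma-\widetilde{\boldsymbol\Gamma}=\mathbf g\mathbf f^{\mathsf T}$. Telescoping gives
$$
\mathbf P(\boldsymbol\Gamma^k-\widetilde{\boldsymbol\Gamma}^k)\mathbf Q=\sum_{l=1}^{k}(\mathbf P\boldsymbol\Gamma^{l-1}\mathbf g)(\mathbf f^{\mathsf T}\widetilde{\boldsymbol\Gamma}^{k-l}\mathbf Q).
$$
For $k<\kappa$, this is the coefficient of $z^k$ in $\mathbf x(z)\mathbf y(z)^{\mathsf T}$, where
$$
\mathbf x(z)=\sum_{l=1}^{\kappa-1}z^l\,\mathbf P\boldsymbol\Gamma^{l-1}\mathbf g,\qquad
\mathbf y(z)^{\mathsf T}=\sum_{l=0}^{\kappa-1}z^l\,\mathbf f^{\mathsf T}\widetilde{\boldsymbol\Gamma}^{l}\mathbf Q .
$$
Take $2\kappa-1$ distinct points $\mu_s$, with Lagrange polynomials $\ell_s$. Then $\mathbf x(z)\mathbf y(z)^{\mathsf T}=\sum_s\ell_s(z)\,\mathbf x(\mu_s)\mathbf y(\mu_s)^{\mathsf T}$. So the middle term costs fewer than $2\kappa$ rank-1 tensors. We divide all these auxiliary terms by $t$, and take them to be zero on the slices $k\ge\kappa$.

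For the $R$ main terms, put $C_{kr}=\lambda_r^k/t$ when $k<\kappa$. By (5), the first $\kappa$ slices are now matched.

The entries $C_{kr}$ with $k\ge\kappa$ are still free. The matrix defining $\Delta(\mathbf P,\widetilde{\boldsymbol\Gamma},\mathbf Q)$ is the product of the square matrix $\mathbf A'\odot\mathbf B$ with a Vandermonde matrix. Hence $\mathbf A'\odot\mathbf B$ is invertible. For each $k\ge\kappa$, solve
$$
(\mathbf A'\odot\mathbf B)\,(C_{k1},\dots,C_{kR})^{\mathsf T}=\mathrm{vec}\{\mathbf T_k'\}.
$$
This matches the first $q$ rows of slice $k$. ∎

Each step removes rows, so that later steps can use a larger $p$ for the same number of main terms. Summing this gain gives the main result.

**Theorem 8.** *Let $K\le I\le J$, and let $\mathbb F$ be infinite or have at least $J^6$ elements. For every $I\times J\times K$ tensor over $\mathbb F$, one can compute an exact decomposition over $\mathbb F$ of length at most*
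$$
\Phi(I,J,K)+9J\sqrt K .
$$
*For $K\ge9$, the algorithm is a border elimination of width at most $5(J/I)\sqrt K$. For the format $n\times n\times n$, the length is at most $(1-\Omega)n^2+9n^{3/2}$.*

*Proof.* If $K<9$, use one term for each row of each slice. This gives $IK\le3J\sqrt K$ terms.

Let $K\ge9$, and let $q$ be a power of two with $1\le q\le K/3$. At step $g=0,1,\dots$ the residual has $I_g=I-gq$ rows and $J$ columns. Apply Proposition 7 to it, with $p_g$ the largest odd integer not exceeding $qJ/I_g$. Stop when no slice is left.

Since $qJ/I_g\ge q$, we have $p_g\ge\max(1,q-1)\ge q/2$. If step $g$ is reached, the previous steps have removed fewer than $K$ slices, so $3gq/2<K$. Hence $I_g>I/3\ge q$, and (3) holds at every step. The field is large enough because $R\le J^2/3$. The number $m$ of steps satisfies
$$
m\le\frac{2K}{3q}+1, \tag{6}
$$
and each step deletes at most $2q+p_g\le5qJ/I$ indices.

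We now bound $mq$ more precisely. The function $f(x)=x-J\ln(1-x/I)$ is convex on $[0,I)$. It satisfies $f(0)=0$, $f(I\theta)=K$ and $f'(x)=1+J/(I-x)\ge2$. For $g\ge1$,
$$
p_g+q>q\,f'(gq)-2\ge f(gq)-f((g-1)q)-2 .
$$
If $m\ge2$, the steps $1,\dots,m-2$ remove fewer than $K$ slices. So
$$
f((m-2)q)-2(m-2)<K=f(I\theta).
$$
As $f'\ge2$, it follows that $mq\le I\theta+2q+m$. This also holds when $m=1$.

The values of $\kappa$ add up to $K$. By Proposition 7 and (6), the length is at most
$$
m(qJ+3J)+2K\ \le\ \Phi+J(2q+4m+2)\ \le\ \Phi+J\Big(2q+\frac{8K}{3q}+6\Big). \tag{7}
$$
Choose $\sqrt K/2<q\le\sqrt K$, which is allowed since $K\ge9$. By convexity in $q$, $2q+8K/(3q)\le19\sqrt K/3$. Since $6\le2\sqrt K$, the bound follows. ∎

**Remark 1.** Apart from $O(J\sqrt K)$ auxiliary columns, the factors are structured. The matrix $\mathbf A$ is block lower triangular. The matrix $\mathbf C$ is block lower triangular, and its diagonal blocks are multiples of Vandermonde matrices. In [1] the structure is a hypothesis on the data, whereas here every tensor admits it.

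**Corollary 9.** *Let $\mathbb F$ be infinite and $K\le I\le J$.*

*(a) As $K\to\infty$ with $J/I$ bounded, the length in Theorem 8 is at most $3(1-\Omega)+o(1)=1.2985\ldots+o(1)$ times the maximal rank over $\mathbb F$.*

*(b) If moreover $K/J\to0$, the maximal rank over $\mathbb F$ is $(1+o(1))\,IJK/(I+J)$, and the algorithm attains this bound.*

*(c) For each fixed $\varepsilon>0$, every rational $n\times n\times n$ tensor can be decomposed over $\mathbb Q$ into $(1-\Omega+\varepsilon)n^2+O(n)$ terms, in time polynomial in the bit size of the input.*

*Proof.* The maximal rank is at least $IJK/(I+J+K)\ge IK/3$, and $J\sqrt K=o(IK)$. So (a) and (b) follow from (2).

For (c), we may assume that $\varepsilon\le2/3$ and that $n$ is large. Use (7) with $\varepsilon n/4<q\le\varepsilon n/2$, and take the trial values to be consecutive integers. By (6), the number of steps is bounded. Each step takes polynomial time in the bit size of its input. Indeed it consists of rational linear algebra and of the rounds of Lemma 6. Each round preserves a common denominator of the coefficients of $\psi$, and adds $O(R\log R)$ bits to their numerators. ∎

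## 5 Optimality among eliminations

The algorithm of Section 4 never shortens the longest mode, and it only solves linear systems. We now show that neither another schedule nor a nonlinear solver would improve its leading term. Throughout this section, $\{i,j,k\}=\{1,2,3\}$ and $|y|=y_1+y_2+y_3$.

**Lemma 10.** *Let $y\in(0,\infty)^3$, $d\in[0,\infty)^3$ and $s\ge0$ satisfy*
$$
d_i\,y_jy_k\le s\,(y_j+y_k)\ \ \text{for each } i,\qquad \sum_i d_i\,y_jy_k\le s\,|y|. \tag{8}
$$
*Then $\sum_i d_i\,\partial_i\Phi(y)\le s$. If coordinates of $y$ coincide, the derivatives may be computed from (1) with any admissible ordering.*

*Proof.* Name the coordinates so that $K\le I\le J$. Put $u=1-\theta$, $L=-\ln u$ and $N=uI+J$. Differentiating (1) gives
$$
\mathrm d\theta=\frac uN\,(\mathrm dK-\theta\,\mathrm dI-L\,\mathrm dJ).
$$
Hence $\partial_K\Phi=IJ\,\pi_K$, $\partial_I\Phi=JK\,\pi_I$ and $\partial_J\Phi=IK\,\pi_J$, where
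$$
\pi_K=\frac uN,\qquad \pi_I=\frac{\theta J}{KN},\qquad \pi_J=\frac{\theta N-uJL}{KN}.
$$
These numbers satisfy $\pi_K(I+J)+\pi_IK=1$.

We claim that $\pi_J\le\pi_I\le\pi_K$. First, $KN(\pi_I-\pi_J)=u(JL-I\theta)\ge0$. Next, the logarithmic mean of 1 and $u$ is at most their arithmetic mean. This reads $\theta\le L(1+u)/2$, or equivalently $\theta-uL\le\theta L/2$. Using (1),
$$
KN(\pi_K-\pi_I)=u\theta I-J(\theta-uL)\ge\theta\,(uI-JL/2)\ge0,
$$
because $JL\le K\le I$ and $u\ge\Omega>1/2$.

Put $v_I=d_IJK$, $v_J=d_JIK$ and $v_K=d_KIJ$. The claim and (8) give
$$
\begin{aligned}
\pi_Iv_I+\pi_Jv_J+\pi_Kv_K&\le\pi_I(v_I+v_J+v_K)+(\pi_K-\pi_I)v_K\\
&\le s\big[\pi_I(I+J+K)+(\pi_K-\pi_I)(I+J)\big]=s.\qquad ∎
\end{aligned}
$$

**Theorem 11.** *Let $\mathbb F$ be infinite and $K\le I\le J$. Every border elimination of width $h$ uses at least*
$$
\Phi(I,J,K)-6hJ
$$
*terms on some $I\times J\times K$ tensor. In particular, for cubes and $5\sqrt n\le h=o(n)$, the least worst-case length of a border elimination of width $h$ is $(1-\Omega+o(1))\,n^2$.*

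*Proof.* We choose the entries of the tensor as they are read. Consider a step that passes from a box of format $x$ to one of format $x-d$, and subtracts $\rho$ terms. The border has not been read before, so we can give the residual any values there.

The border contains, for each $i$, a subtensor of format $d_i\times x_j\times x_k$. On that subtensor a rank-1 term depends on $d_i+x_j+x_k$ parameters. On the whole border it depends on $|x|$ parameters. By the parameter count, we can choose the values so that the step is forced to satisfy
$$
d_i\,x_jx_k\le\rho\,(d_i+x_j+x_k)\ \ \text{for each } i,\qquad
\prod_i x_i-\prod_i(x_i-d_i)\le\rho\,|x|. \tag{9}
$$
Indeed, only finitely many values of $\rho$ violate (9), and each of them confines the border to a hypersurface.

Let $y=x-\tau d$ with $0\le\tau<1$. We check (8) with $s=\rho+2|d|^2$. Since $ab/(a+b)$ increases with $a$ and $b$,
$$
\frac{d_i\,y_jy_k}{y_j+y_k}\le\frac{d_i\,x_jx_k}{x_j+x_k}\le\frac{d_i\,x_jx_k}{d_i+x_j+x_k}+d_i^2\le s .
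$$
For the last condition, put $G(y)=\sum_id_i\,y_jy_k/|y|$. By inclusion and exclusion, the border has at least $\sum_id_i\,x_jx_k-|d|^2|x|$ entries. So (9) gives $G(x)\le\rho+|d|^2$. All partial derivatives of $y_jy_k/|y|$ have absolute value at most 1. Hence $G(y)\le G(x)+|d|^2\le s$.

Along the segment, $\Phi$ is continuous, and it is smooth between the finitely many points where the order of the coordinates changes. Integrating the bound of Lemma 10 yields
$$
\Phi(x)-\Phi(x-d)\le\rho+2|d|^2 .
$$
Now sum over the steps. At the end $\Phi=0$, and $\sum|d|^2\le h(I+J+K)\le3hJ$. This proves the lower bound. The statement on cubes follows with Theorem 8. ∎

One may also abandon boxes, and create zeros in an arbitrary order. The generic rank is then still out of reach, provided that each term preserves the zeros already created.

**Proposition 12.** *Let $\mathbb F$ be infinite. Consider a deterministic procedure that reads the entries of an $n\times n\times n$ tensor in adaptively chosen batches of at most $H$ entries. After each batch, it cancels the residual on that batch by subtracting rank-1 terms, each of which vanishes on all earlier batches. On some tensor, it uses at least $n^2\ln(3/2)-H/(2n)$ terms.*

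*Proof.* Suppose that $v$ entries are unread before a batch of size $b$. The support of a new term is a box, of format $\alpha n\times\beta n\times\gamma n$ say, with $\alpha\beta\gamma\,n^3\le v$. On $[0,1]^3$ we have $\alpha+\beta+\gamma\le2+\alpha\beta\gamma$; both sides are affine in each variable, so it suffices to check the vertices. A term with a given support therefore has at most $2n+v/n^2$ parameters.

There are finitely many supports. By the parameter count, we can choose the batch values so that at least $bn^2/(2n^3+v)$ terms are needed. Summing over the batches gives at least
$$
\int_0^{n^3}\frac{n^2\,\mathrm dv}{2n^3+v+H}=n^2\ln\frac{3n^3+H}{2n^3+H}\ge n^2\ln\frac32-\frac H{2n}.\qquad ∎
$$

## 6 Examples

### 6.1 Leading constants

The table gives the coefficient of $n^2$ in three quantities. The first is the parameter count when the third factor has $o(n^3)$ parameters. The second is the length reached in Theorem 8. The third is the parameter count with no constraint.

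| Format $I\times J\times K$ | $IJK/(I+J)$ | $\Phi$ | $IJK/(I+J+K)$ |
|---|---|---|---|
| $n\times n\times n$ | 0.500 | 0.433 | 0.333 |
| $n\times 2n\times n$ | 0.667 | 0.593 | 0.500 |
| $n\times n\times n/2$ | 0.250 | 0.234 | 0.200 |

### 6.2 A small generic tensor

The double use of the terms can already be seen with ordinary pencils. A generic complex $m\times m$ pencil splits into $m$ generic rank-1 matrices. So does an $(m-1)\times m$ pencil, after a generic row is appended. These matrices can then clear one row, or one column, of all the other slices, and the residual is again generic.

For a generic $12\times12\times12$ tensor, clear a row and a column alternately. The six pencils have sizes $12\times12$, $11\times12$, $11\times11$, $10\times11$, $10\times10$ and $9\times10$. They use 66 terms in total, against 72 when they are treated separately.

### 6.3 Concluding remarks

Over every infinite field, the asymptotic cost of border elimination of width between $5\sqrt n$ and $o(n)$ is $(1-\Omega)n^2$, and linear algebra attains it. In particular, the maximal rank over $\mathbb Q$ is at most $(1-\Omega)n^2+9n^{3/2}$. Over $\mathbb R$ and $\mathbb C$, shorter decompositions exist by [6], and the contribution is the finite exact algorithm.

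The results concern exact arithmetic, and numerical stability has not been studied. The error term has not been optimized: the bound of Theorem 8 drops below $n^2/2$ only for $n$ of about $18\,000$ or more.

The lower bounds apply to the two models of Section 5, and not to all finite algorithms. For elimination in an arbitrary order with batches of $o(n^3)$ entries, the best constant lies between $\ln(3/2)=0.4054\ldots$ and $0.4328\ldots$ Whether some finite algorithm of another kind reaches $1/3$ remains open.
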